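# A Short Proof of Weak Learnability for Boosting Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosset and Segal showed that each step of their density estimation boosting algorithm lowers the training loss by an amount quadratic in the advantage of the weak learner. We prove this theorem, with the same constant, by a single chain of inequalities. The idea is to add the weak learner first and normalize afterwards, so that $\log(1+u)$ has to be estimated only for $u\ge 0$. The proof needs no lower bound on the weak learner. The same chain gives a stronger bound, and a convergence rate which needs no lower bound on the combined model either.

## 1 Introduction

Boosting estimates a distribution by mixing "weak" models into a current fit, one at a time. Given data $\{z_i\}_{i=1}^n$ and a family $\mathcal H$ of probability distributions, the algorithm of Rosset and Segal [8] builds mixtures $F_1,F_2,\ldots$ to reduce the loss
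$$L(F)=-\sum_i\log F(z_i).$$
Their main result is a "strength of weak learnability" theorem. If the new weak learner has advantage $\lambda$ on the re-weighted data, and both it and the current fit give every observation probability at least $\epsilon$, then the loss falls by at least $\lambda^2\epsilon^2/(2n)$.

The proof in [8] follows the loss along the segment from the current fit to the weak learner. It computes two derivatives, bounds the second uniformly on the segment, and integrates twice up to a trial step, which must lie within the segment. The lower bound on the weak learner is there to control the curvature as the step grows.

Several authors have since studied related algorithms. Grover and Ermon [4] give qualitative conditions for a mixing step to make progress, and Cranko and Nock [2] analyze a multiplicative form of boosting. The closest quantitative work concerns the Frank–Wolfe method, of which this algorithm is an instance. Dvurechensky et al. [3] and Zhao and Freund [9] dispense with uniform curvature bounds for wide classes of losses. In their place they use self-concordance estimates, valid in a neighborhood of the current fit, and a step truncated at the end of the segment.

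In this paper we show that none of this control is needed. We write the new model as $(F+\beta h)/(1+\beta)$ and estimate the numerator and the denominator separately. Every $\beta\ge0$ is a legal step, and the numerator never decreases, so a textbook inequality for the logarithm applies with no side conditions.

The ingredients are not new. Normalized updates of this form appear in the boosting algorithms of Mason et al. [6]. Quadratic lower bounds on $\log(1+u)$ underlie the Prod algorithm [1]. In their regret analysis of Prod under log loss, Orseau et al. [7] use the same change of step parameter, the same bound on the normalizer, and the non-negativity of likelihood ratios. Our contribution is the resulting proof of the boosting theorem.

## 2 The density estimation boosting algorithm

Figure 1 recalls the algorithm of [8]. The models are probability distributions on a finite domain $\mathcal Z$, as for the categorical data of that paper, so their values lie in $[0,1]$. We return to continuous densities at the end of Section 3.

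---

1. Start from the uniform distribution $F_0$.
2. For $t=1,\ldots,T$:
   - (a) Give observation $i$ the weight $w_i=1/F_{t-1}(z_i)$.
   - (b) Choose $h_t\in\mathcal H$ with the largest score $\sum_i w_ih_t(z_i)$.
   - (c) Stop if this score is at most $n$.
   - (d) Let $F_t$ minimize $L$ among the mixtures $(1-\alpha)F_{t-1}+\alpha h_t$, $0\le\alpha\le1$.
3. Return the last model.

---

Figure 1: The algorithm of Rosset and Segal

Since $\alpha=0$ is allowed in step 2(d), the loss never increases. In particular it stays finite, so $F_t(z_i)>0$ and the weights are well defined.

## 3 Training data performance

We now prove both theorems of [8], keeping their numbering. We start with the standard estimate on which the main proof rests.

**Lemma 1** *For $u\ge0$ we have $u-u^2/2\le\log(1+u)\le u$.*

*Proof:* Integrate $1-s\le 1/(1+s)\le1$ over $0\le s\le u$. $\square$

The first theorem justifies the stopping rule. It is the classical optimality condition for mixture likelihoods (see [5]). We include the usual argument for completeness; Theorem 2 does not depend on it.

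**Theorem 1** *If $\sum_i h(z_i)/F_t(z_i)\le n$ for all $h\in\mathcal H$, then $L(F_t)\le L(G)$ for every mixture $G$ of members of $\mathcal H$.*

*Proof:* Since $\log y\le y-1$, and $G$ is an average of members of $\mathcal H$,
$$L(F_t)-L(G)=\sum_i\log\frac{G(z_i)}{F_t(z_i)}\le\sum_i\frac{G(z_i)}{F_t(z_i)}-n\le\sup_{h\in\mathcal H}\sum_i\frac{h(z_i)}{F_t(z_i)}-n. \tag{1}$$
The right side is at most $0$ by assumption. $\square$

When $F_0$ is a mixture of members of $\mathcal H$, so is $F_t$, and it is then a global minimizer over these mixtures.

We come to the main theorem. It concerns any iteration which passes step 2(c), so the advantage $\lambda_t$ below is positive. The weak learner need not solve step 2(b) exactly.

**Theorem 2** *Suppose that at iteration $t$:*

1. *$\sum_i h_t(z_i)/F_{t-1}(z_i)=n+\lambda_t$;*
2. *$F_{t-1}(z_i)\ge\epsilon_t>0$ for all $i$.*

*Then $L(F_t)\le L(F_{t-1})-\dfrac{\lambda_t^2\epsilon_t^2}{2n}$.*

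*Proof:* The ratios $r_i=h_t(z_i)/F_{t-1}(z_i)$ lie in $[0,1/\epsilon_t]$ and sum to $n+\lambda_t$. For any $\beta\ge0$, the mixture $(F_{t-1}+\beta h_t)/(1+\beta)$ is a candidate in step 2(d). Hence, by Lemma 1,
$$L(F_{t-1})-L(F_t)\ \ge\ \sum_i\log(1+\beta r_i)-n\log(1+\beta)\ \ge\ \beta\lambda_t-\frac{\beta^2}{2}\sum_i r_i^2. \tag{2}$$
Now use $\sum_i r_i^2\le n/\epsilon_t^2$ and take $\beta=\lambda_t\epsilon_t^2/n$. $\square$

The statement in [8] also assumes $h_t(z_i)\ge\epsilon_t$. Rosset and Segal remark, without proof, that additional notation would remove this assumption. Here it never arises, and $h_t$ may vanish on some of the observations.

It is worth seeing why the choice of parameter matters. In terms of $\alpha$, observation $i$ gains $\log(1+u)$ with $u=\alpha(r_i-1)$. This $u$ is negative wherever the weak learner does worse than the current fit. The lower bound of Lemma 1 is false for $-1<u<0$, and the logarithm is singular at $-1$. The curvature bound of [8] and the local estimates of [3, 9] are ways of keeping away from this singularity. In (2), all that is taken from the old model is collected in the term $n\log(1+\beta)$, which does not depend on the data and is at most $n\beta$.

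Finally, the convention that model values are probabilities is implicit in [8], and some such normalization is necessary. For unrestricted continuous densities the statement is false, even with the lower bound on $h_t$. To see this, take $n=1$ and $z_1=1/4$, with $F_0$ uniform on $[0,1/2]$ and $h_1$ uniform on $[0,1/3]$. Then $\lambda_1=1/2$ and $\epsilon_1=2$, so the promised improvement is $1/2$, while the best possible is $\log(3/2)<1/2$. Inequality (2), however, holds for all densities. If $h_t(z_i)\le M$ for all $i$, our proof gives Theorem 2 with $\epsilon_t/M$ in place of $\epsilon_t$ in the conclusion.

## 4 Stronger bounds and convergence

The proof of the main theorem is complete, but (2) contains more than we have used.

**Corollary 1** *Under the assumptions of Theorem 2,*
$$L(F_{t-1})-L(F_t)\ge\frac{\lambda_t^2\epsilon_t}{2(n+\lambda_t)}.$$
*Under the first assumption alone,*
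$$L(F_{t-1})-L(F_t)\ge\frac{\lambda_t^2}{2(n+\lambda_t)^2}. \tag{3}$$

*Proof:* Inequality (2) uses only $r_i\ge0$ and $\sum_i r_i=n+\lambda_t$. With $\beta=\lambda_t/\sum_i r_i^2$ its right side is $\lambda_t^2/(2\sum_i r_i^2)$. Now $\sum_i r_i^2\le(n+\lambda_t)\max_i r_i$. The maximum is always at most $n+\lambda_t$, and it is at most $1/\epsilon_t$ under the second assumption. $\square$

Since $n+\lambda_t\le n/\epsilon_t$, the first bound is never weaker than Theorem 2. When $\lambda_t$ is small compared with $n$, it is stronger by a factor of about $1/\epsilon_t$.

In [8] it is argued informally that $\epsilon_t$ should stay away from zero as boosting proceeds. With (3) we can prove convergence without settling this point. Let $L^*$ be the infimum of $L$ over mixtures of members of $\mathcal H$, assumed finite, and let $\Delta_t=L(F_t)-L^*$.

**Corollary 2** *Suppose step 2(b) is solved exactly. If the algorithm stops at step 2(c), its loss is at most $L^*$. If it completes $T>4\Delta_0$ iterations, then*
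$$\Delta_T\le\frac{4n^2}{T-4\Delta_0}.$$

*Proof:* The first claim is Theorem 1. For the second we may assume $\Delta_T>0$, so that $\Delta_0\ge\cdots\ge\Delta_T>0$. Inequality (1), applied to $F_{t-1}$, gives $\lambda_t\ge\Delta_{t-1}$, and hence $\lambda_t^2\ge\Delta_{t-1}\Delta_t$. By (3) and $(1+x)^2\le2+2x^2$,
$$1\le2(\Delta_{t-1}-\Delta_t)\Big(1+\frac n{\lambda_t}\Big)^2\le4(\Delta_{t-1}-\Delta_t)+4n^2\Big(\frac1{\Delta_t}-\frac1{\Delta_{t-1}}\Big).$$
Summing over $t=1,\ldots,T$ gives $T\le4\Delta_0+4n^2/\Delta_T$. $\square$

The order $n^2/T$ is known: Zhao and Freund [9] obtain it for a class of barrier functions which includes this loss. Corollary 2 is an elementary derivation for the case of boosting.

## 5 Discussion and future work

We have derived the weak learnability theorem of [8] from one comparison, between the result of the line search and the model $(F_{t-1}+\beta h_t)/(1+\beta)$. Like the original proof, ours ends by maximizing a quadratic. It reaches that quadratic without differentiating the loss, bounding its curvature along a segment, bounding the weak learner from below, or restricting the size of the trial step.

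The argument relies on the fact that rescaling a model changes the log loss by a constant. The logarithmically homogeneous barriers of [9] share this property, and it would be interesting to see how much of their analysis can be shortened by separating the step from the normalization in the same way.
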